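# The approximability of threshold binarizations of numerical data

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the logical analysis of data, numerical attributes are replaced by binary variables that compare them with cut points. Boros, Hammer, Ibaraki and Kogan asked for the fewest cut points with which the binarized data are explained by a threshold function, and showed that this problem is NP-hard. We determine, up to a polynomial factor in the optimum $k$, the best guarantee that an efficient algorithm can give for any fixed number $d\ge3$ of attributes. It is the size $W_d(k)$ of the integer weights that a threshold function of $k$ cut points may require, and $W_d(k)=(\lambda_d+o(1))^k$ for a constant $\lambda_d>1$ of order $\sqrt d$. Rounding a linear program gives $O(kW_d(k))$ cut points. Unless FPT = W[1], no fixed-parameter algorithm guarantees $O(W_d(k)/k^{d+1})$. For $n$ observations, approximation within $n^{1-\xi}$ is NP-hard for every $\xi>0$. With two attributes, in contrast, the problem is fixed-parameter tractable, and $O(k\log k\log\log k)$ cut points can be found in polynomial time.

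*Keywords:* Data analysis; Binarization; Threshold functions; Additive models; Hardness of approximation; Parameterized complexity

## 1. Introduction

### 1.1. Threshold explanations of numerical data

A numerical data set consists of positive and negative observations in $\mathbb R^d$. One of the simplest explanations of such data is a scoring rule. Points are added or subtracted when an attribute exceeds a *cut point*, and the total is compared with a threshold. Such rules are used in medicine and credit rating, and are also known as additive models and as weighted votes of decision stumps [19,26]. A rule is easy to interpret only if it has few cut points.

Boros, Hammer, Ibaraki and Kogan [4] formulated the minimization of the number of cut points for six classes of Boolean functions. Scoring rules correspond to the class $\mathcal C_{\rm TH}$ of threshold functions. For this class they gave a mixed integer program, established NP-hardness even for two attributes, and proposed their formulations as a basis for heuristics. We ask what any such heuristic can guarantee.

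Much is known when the explanation may be an arbitrary Boolean function. The problem is then a special case of stabbing boxes by axis-parallel hyperplanes, and has a $d$-approximation [6,12]. For box stabbing this factor is optimal [10]. The planar cut point problem is fixed-parameter tractable [17]. These results use the fact that consistency can be checked on pairs of observations, which fails for threshold functions.

For threshold functions, the closest result is that of Amaldi and Kann [1]. They showed that the least number of attributes in a linear classifier cannot be approximated within $2^{\log^{1-\xi}n}$ unless NP has quasi-polynomial algorithms. Their instances have an unbounded number of attributes. We know of no earlier study of approximation for $\mathcal C_{\rm TH}$ in fixed dimension.

### 1.2. Examples

Consider the data in Table 1, with one cut point at $1/2$ for each attribute. The score $F=1+4u_1-2u_2-2u_3$ has the correct sign on every observation.

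**Table 1.** A data set that doubles a score

| | $u_1$ | $u_2$ | $u_3$ | $F$ |
|---|---|---|---|---|
| $S^+$ | 0 | 0 | 0 | 1 |
| | 1 | 1 | 1 | 1 |
| | 1 | 0 | 0 | 5 |
| $S^-$ | 0 | 1 | 0 | −1 |
| | 0 | 0 | 1 | −1 |

Every sum $F$ of functions of the single attributes satisfies
$$F(1,0,0)=2F(0,0,0)+F(1,1,1)-F(0,1,0)-F(0,0,1).$$
Hence every correct score has $F(1,0,0)>2F(0,0,0)$.

Now add the positive observations $(2,2,2),(2,0,0)$ and the negative ones $(1,2,0),(1,0,2)$. Together with $(1,0,0)$ they form a second copy of the table, so $F(2,0,0)>4F(0,0,0)$. Continuing in this way, $3t$ cut points create two scales whose ratio is at least $2^t$. We shall use the small scale as the tolerance with which linear equations are checked on the large scale.

With two attributes, an observation only compares two numbers, and no such growth can be forced.

### 1.3. Outline of the paper

Let $W_d(k)$ bound the integer weights needed by threshold functions of $k$ cut points on $d$ attributes. In Section 2 we show that, for $d\ge3$,
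$$W_d(k)=(\lambda_d+o(1))^k,\qquad \max\{2^{1/3},c\sqrt d\}\le\lambda_d\le\sqrt d,$$
where $c>0$ is an absolute constant. In Section 3 a simple rounding of the usual $\ell_1$ relaxation gives $2dkW_d(k)$ cut points whenever $k$ suffice.

Our main result, Theorem 10, is that this exponential guarantee is optimal up to a polynomial factor in $k$, unless FPT = W[1]. In particular, $O(\lambda^k)$ cut points can be found in polynomial time if $\lambda>\lambda_d$, and cannot be found even in time $f(k)n^{O(1)}$ if $\lambda<\lambda_d$. The numerical value of $\lambda_d$ is not determined here. Theorem 13 adds that the trivial ratio $O(n)$ cannot be improved to $n^{1-\xi}$ unless P = NP. The reductions are prepared in Section 4 and completed in Section 5. They are deterministic and do not use the PCP theorem. Section 6 treats two attributes.

Related lower bounds are known for other problems. Marx [20] excluded every parameterized approximation ratio for monotone circuit satisfiability. Guruswami, Ren and Sandeep [14] proved hardness for constraint problems whose variables receive lists of constant size. We need soundness against supports exponentially larger than the parameter. Lin, Mirrokni and Woodruff [18] showed, under a small-set expansion hypothesis, that the condition number limits the sparsity attainable in least squares. The weight $W_d(k)$ plays a similar role here.

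Our hash trees borrow their shape from Merkle [21] and from recursive constructions of list-recoverable codes and expanders [8,23]. The use of generic polynomials is in the spirit of [5], and the last step of Theorem 13 is a variant of the self-improvement in [2].

## 2. Definitions and preliminaries

### 2.1. Cut points and scores

A *data set* is a pair $(S^+,S^-)$ of finite subsets of $\mathbb R^d$, with $n=|S^+|+|S^-|$. A cut point $\alpha$ of attribute $j$ defines the indicator of the event $u_j\ge\alpha$. A set of cut points with indicators $\chi_1,\dots,\chi_k$ is *feasible* if, for some real $w_0,\dots,w_k$, the inequality $\sum_{i\ge1}w_i\chi_i(u)\ge w_0$ holds on $S^+$ and fails on $S^-$. The data set is *separable* if it has a feasible set. This can be tested by linear programming.

**MIN-$d$CP($\mathcal C_{\rm TH}$)**
*Input:* A separable data set in $\mathbb R^d$.
*Output:* A feasible set of cut points of minimum cardinality.

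We denote the minimum by $\mathrm{opt}$, and put $\mathrm{opt}=\infty$ for data that are not separable. Cut points may lie anywhere. The slightly narrower convention of [4] is discussed after Lemma 6.

Let $V_j$ be the set of values of attribute $j$ in the data. The *grid* of the data set is $\Omega=V_1\times\dots\times V_d$, and its *size* is $\sum_j(|V_j|-1)$. A *gap* is a pair of consecutive elements of some $V_j$. A *score* is a function $F(u)=\sum_jf_j(u_j)$ on $\Omega$. It *separates* the data if it is positive on $S^+$ and negative on $S^-$. A *jump* of $F$ is a gap of $V_j$ at whose ends $f_j$ takes different values.

**Lemma 1.** *The number $\mathrm{opt}$ is the least number of jumps of a separating score.*

**Proof.** Given a feasible set, decrease $w_0$ slightly and take $F=\sum w_i\chi_i-w_0$. Conversely, a score is a constant plus a linear combination of the indicators of cut points placed in its jumps. □

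For parameterized complexity we refer to [9]. We use only the W[1]-hardness of deciding whether a graph has a clique of size $\kappa$, with parameter $\kappa$.

### 2.2. Integer weights and amplifiers

Let $W_d(k)$ be the least positive integer $W$ with the following property: every feasible set of at most $k$ cut points, for any data set in $\mathbb R^d$, admits integers $w_0,w_1,\dots$ with $|w_i|\le W$ for $i\ge1$. For such weights,
$$F=2\Big(\sum_{i\ge1} w_i\chi_i-w_0\Big)+1\tag{1}$$
is a separating score with $|F|\ge1$. The absolute values of its jumps sum to at most $2kW$.

A threshold function labels all the cells formed by the cut points. It therefore suffices, in the definition of $W_d(k)$, to consider *complete* data sets, those with $S^+\cup S^-=\Omega$, of size at most $k$ and with one cut point in each gap. There are finitely many up to renaming of values, so $W_d$ is computable. Their grids satisfy $|\Omega|\le\min\{(k+1)^d,2^k\}$.

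An *amplifier* is a separable data set with two distinguished positive observations $o$ and $p$, possibly equal. Its *gain* is the infimum of $F(p)/F(o)$ over all separating scores. The gain can be computed by linear programming, and does not depend on the order of the values. Let $R_d(k)\ge1$ be the largest gain of an amplifier of size at most $k$ in $\mathbb R^d$. Table 1 shows that $R_d(3)\ge2$ for $d\ge3$.

**Lemma 2.** *Two amplifiers of sizes $s,s'$ and gains $\rho,\rho'$ can be joined into one of size $s+s'$ and gain at least $\rho\rho'$. Hence $R_d(k+k')\ge R_d(k)R_d(k')$.*

**Proof.** Rename the values of the second amplifier so that $o'=p$ and no other values are shared. Take the union, with distinguished observations $o$ and $p'$. The sizes add, and every separating score satisfies $F(p')\ge\rho'F(p)\ge\rho\rho'F(o)$.

To see that the union is separable, take separating scores $F,F'$ of the two parts, scaled so that $F(p)=F'(p)$. After adding constants of sum zero to the $f'_j$, we have $f_j(p_j)=f'_j(p_j)$ for all $j$. The two scores then have a common extension. □

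**Lemma 3.** *For $k\ge1$,*
$$\frac{R_d(k)-1}{2k}\le W_d(k)\le 9d\,\min\{(k+1)^d,2^k\}\,R_d(k).$$

**Proof.** For an amplifier of size at most $k$, the score (1) has $F(o)\ge1$ and $F(p)\le F(o)+2kW_d(k)$. This gives the first inequality.

For the second, put $R=R_d(k)$ and take a complete separable data set of size at most $k$. We may assume $S^+\ne\emptyset$. Fix a separating score $F^*$ and a point $p\in\Omega$ maximizing it. Then $p\in S^+$, and $p_j$ maximizes $f_j^*$ for each $j$.

For every $o\in S^+$ there is a separating score $F_o$ with $F_o(p)=1$ and $F_o(o)\ge1/(2R)$. Average these scores and subtract $\gamma=1/(4R|\Omega|)$. The result is a separating score $F$ with $|F|\ge\gamma$ on $\Omega$ and $F(p)\le1$. We modify it in two stages, preserving these properties.

Suppose that $f_j(t)>f_j(p_j)$. Let $u\in\Omega$ have $u_j=t$, and let $u'$ arise from $u$ by replacing $t$ with $p_j$. Then $F(u)>F(u')$ and $F^*(u)\le F^*(u')$, so $u$ and $u'$ belong to the same class. We may therefore lower $f_j(t)$ to $f_j(p_j)$. Do this wherever possible.

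Next, if $f_j(t)<f_j(p_j)-2$, raise $f_j(t)$ to this bound. The points with $u_j=t$ have score at most $-1$ both before and after the change.

Each $f_j$ now ranges over an interval of length at most 2. Round each value of $(d/\gamma)f_j$ to the nearest integer. This changes $(d/\gamma)F$ by at most $d/2$, so no sign changes. The jumps are integers of absolute value at most $2d/\gamma+1\le9dR|\Omega|$. □

**Theorem 4.** *For $d\ge3$ the limit $\lambda_d=\lim_kW_d(k)^{1/k}$ exists, and $R_d(k)\le\lambda_d^k$ for all $k$. There is an absolute constant $c>0$ such that*
$$\max\{2^{1/3},c\sqrt d\}\le\lambda_d\le\sqrt d.$$

**Proof.** By Lemma 2 and Fekete's lemma, $R_d(k)^{1/k}$ tends to its supremum, which is at least $2^{1/3}$. By Lemma 3, $W_d(k)^{1/k}$ has the same limit.

The upper bound is the classical determinant argument [22]. Take a complete separable data set of size $s\le k$, and fix $f_j(\min V_j)=0$ for $j\ge2$. The remaining $s+1$ values are determined by $F$. Thus the polyhedron given by $F\ge1$ on $S^+$ and $F\le-1$ on $S^-$ has a vertex. This vertex solves a nonsingular 0–1 system with at most $d$ ones per row and right-hand sides $\pm1$. Multiply it by the absolute value of the determinant. By Cramer's rule and Hadamard's inequality, we obtain integers of absolute value at most $(s+1)d^{s/2}$. Hence $W_d(k)\le2(k+1)d^{k/2}$.

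Finally, Håstad [16] showed that, for $m$ a power of two, some threshold function of $m$ Boolean variables requires an integer weight of size $m^{m/2}2^{-O(m)}$. Choose $d/2<m\le d$ and regard its truth table as a data set of size $m$. Lemma 3 gives $R_d(m)\ge m^{m/2}2^{-O(m)}$, so $\lambda_d\ge R_d(m)^{1/m}\ge c\sqrt d$. □

## 3. A linear programming approximation

**Theorem 5.** *Given a separable data set in $\mathbb R^d$ with $\mathrm{opt}=k$, a feasible set of at most $2dkW_d(k)$ cut points can be found in polynomial time.*

**Proof.** Solve the following problem, which is a linear program in the usual way:
$$\begin{aligned}\text{minimize}\quad&\sum_{j=1}^d\ \sum_{\text{gaps }(t,t')\text{ of }V_j}|f_j(t')-f_j(t)|\\ \text{subject to}\quad&F(u)\ge1\quad(u\in S^+),\qquad F(u)\le-1\quad(u\in S^-).\end{aligned}$$
By (1), its value is at most $2kW_d(k)$.

Scan each $V_j$ in increasing order. Mark its first element, and mark a later element $t$ whenever $f_j(t)$ differs by at least $1/d$ from the value of $f_j$ at the last mark. Let $\tilde f_j(t)$ be the value of $f_j$ at the last mark not exceeding $t$. Then $|\tilde f_j-f_j|<1/d$, so $\sum_j\tilde f_j$ separates the data. Between consecutive marks, $f_j$ contributes at least $1/d$ to the objective. The new score therefore has at most $2dkW_d(k)$ jumps. □

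## 4. Linear systems and data sets

A *system* is a matrix $A$ with entries in $\{0,1,-1\}$, without zero rows or columns, whose variables are $x_0,\dots,x_N$. Let $|A|$ be its number of nonzero entries. The *load* of a vector $x$ is the number of nonzero entries of $A$ in the columns $c$ with $x_c\ne0$. It is at least the number of nonzero coordinates of $x$. Throughout, $\|\cdot\|$ is the $\ell_1$ norm. We call $A$

- *$\ell$-light* if $Ax=0$ has a solution $x\ge0$ with $x_0=1$ and load at most $\ell$;
- *$(K,\delta)$-spread* if every $x\ge0$ with $x_0=1$ and $\|Ax\|\le\delta$ has more than $K$ nonzero coordinates.

### 4.1. Encoding a system by three attributes

Two features of the next lemma make our bounds match. The size of the amplifier enters with coefficient one, and the gain required is only linear in $K$.

**Lemma 6.** *Fix $d\ge3$. Given a system $A$ and an amplifier in $\mathbb R^d$ of size at most $s$ and gain $\rho$, one can add $O(|A|)$ observations to the amplifier, in polynomial time, so that the resulting data set has the following properties.*

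(i) *If $A$ is $\ell$-light, then $\mathrm{opt}\le s+18\ell+15$.*

(ii) *If $A$ is $(K,\delta)$-spread, where $K\ge1\ge\delta>0$, and $\rho\ge50dK/\delta$, then $\mathrm{opt}>K$.*

**Proof.** List the nonzero entries of $A$ row by row as $a_1,\dots,a_{|A|}$, and let $c(e)$ be the column of $a_e$. Using running sums $y_e$, write the conditions $x\ge0$, $Ax=0$ as
$$x_c\ge0,\qquad y_e-y_{e-1}-a_ex_{c(e)}=0,\qquad y_e=0\ \text{ if $e=0$ or $e$ ends a row}.\tag{2}$$
Let $(z_1,\dots,z_M)=(x_0,\dots,x_N,y_0,\dots,y_{|A|})$. After splitting each equation in two, (2) consists of inequalities
$$\sigma_1z_{i_1}+\dots+\sigma_bz_{i_b}\ge0,\qquad b\le3,\quad\sigma_1,\dots,\sigma_b\in\{+,-\}.\tag{3}$$

To each attribute $j\in\{1,2,3\}$ add new values, above those of the amplifier, in the order
$$\alpha_j<\beta_j<\gamma_j<v^+_{j1}<\dots<v^+_{jM}<v^-_{j1}<\dots<v^-_{jM}.$$
For values $t_1,\dots,t_b$ of distinct attributes, let $\langle t_1,\dots,t_b\rangle$ be the point obtained by substituting them into $o$. Add the following observations.

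(a) For $j=1,2,3$, with indices modulo 3, the points $\langle\alpha_j\rangle$ and $\langle\gamma_j,\beta_{j+1}\rangle$ are positive, and $\langle\beta_j,\alpha_{j+1},\alpha_{j+2}\rangle$ is negative.

(b) For every $i\le M$ and every permutation $(j,j',j'')$ of $(1,2,3)$, the point $\langle v^+_{ji},v^-_{j'i}\rangle$ is positive, and $\langle v^+_{ji},v^-_{j'i},\gamma_{j''}\rangle$ is negative.

(c) For every inequality (3), the point $\langle v^{\sigma_1}_{1i_1},\dots,v^{\sigma_b}_{bi_b}\rangle$ is positive.

(d) For every $j\le d$ and one $j'\in\{1,2\}\setminus\{j\}$, the point $\langle p_j,v^-_{j'1}\rangle$ is negative.

A score that is positive at $o$ can be scaled and written as $F(u)=1+\sum_jf_j(u_j)$, with $f_j(o_j)=0$. This does not affect its jumps. We drop the subscript of $f$, since the argument identifies the attribute. Thus
$$F\langle t_1,\dots,t_b\rangle=1+f(t_1)+\dots+f(t_b).$$

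(i) Take a solution of load at most $\ell$ and its running sums. The sequence $z$ changes value at most $3\ell$ times: at most twice for each nonzero $x_c$, and at most $\ell$ times among the $y_e$. Extend a normalized separating score of the amplifier by
$$f(\alpha_j)=-0.9,\quad f(\beta_j)=0.7,\quad f(\gamma_j)=-1.5,\quad f(v^\pm_{ji})=\pm Bz_i,$$
where $B>1+\max_j|f(p_j)|$. Substitution shows that all observations in (a)–(d) receive the correct sign. Each of the first three attributes acquires at most $5+6\ell$ new jumps.

(ii) Suppose that a normalized separating score has at most $K$ jumps. From (a) we obtain, in turn,
$$f(\alpha_j)>-1,\qquad f(\beta_j)<1,\qquad f(\gamma_j)>-2.$$
Hence (b) gives $|f(v^+_{ji})+f(v^-_{j'i})|<1$ for $j\ne j'$. For fixed $i$, these inequalities arrange the six numbers $\sigma f(v^\sigma_{ji})$ in a cycle in which neighbors differ by less than 1. All six are therefore within 3 of $z_i:=f(v^+_{1i})$. By (c), the left side of every inequality (3) is at least $-10$.

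By (d), $z_1>f(p_j)-2$ for every $j$. Since $1+\sum_jf(p_j)\ge\rho$,
$$z_1\ge(\rho-1)/d-2\ge40K/\delta.$$
Divide $z$ by $z_1$ and call the resulting entries $x_c$ and $y_e$. Then $x_0=1$, and all conditions (2) hold up to an error $\eta=\delta/(4K)$. Call $e$ *moving* if $y_e\ne y_{e-1}$. Each moving index is a jump of the score, so there are at most $K$ of them.

Put $\hat x_c=x_c$ if $x_c>\eta$, and $\hat x_c=0$ otherwise. Then $\hat x\ge0$, $\hat x_0=1$ and $|\hat x_c-x_c|\le\eta$. If $e$ is not moving, then $|x_{c(e)}|\le\eta$, so $\hat x_{c(e)}=0$. As $A$ has no zero column, $\hat x$ has at most $K$ nonzero coordinates.

A row without moving indices vanishes on $\hat x$. Consider a row with $b\ge1$ moving indices. The term $a_e\hat x_{c(e)}$ differs from $y_e-y_{e-1}$ by at most $2\eta$ if $e$ is moving, and equals it otherwise. The differences $y_e-y_{e-1}$ telescope along the row to a number of absolute value at most $2\eta$. The row thus has absolute value at most $2\eta b+2\eta\le4\eta b$ on $\hat x$. Altogether $\|A\hat x\|\le4\eta K=\delta$, a contradiction. □

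In [4], a gap is admitted as a cut point only if its ends are taken by observations of opposite classes. Our lower bounds hold under this convention too. Give each of the first two attributes two further values, to carry a very large positive and a very large negative score. Use them to place every old value in both a positive and a negative observation. Every gap is then admitted, at the cost of four more jumps in (i).

### 4.2. Hash trees

A family of maps $H_i:X\to Z$ is *$(K,\varepsilon)$-lossless* if
$$\mathbb E_i\,|H_i(S)|\ge(1-\varepsilon)|S|\qquad\text{for all }S\subseteq X\text{ with }|S|\le K.$$
Here $\mathbb E_i$ is the average over the finite index set. Measures are nonnegative, and $H\mu$ is the image of the measure $\mu$ under the map $H$. Taking images does not increase $\ell_1$ distances. The next lemma is a standard argument from sparse recovery (see [3]).

**Lemma 7.** *Let $(H_i)$ be $(K,\varepsilon)$-lossless, and let $\mu$ be a measure supported on at most $K$ points of $X$. There are decoding maps $\Delta_i:Z\to X$ with*
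$$\mathbb E_i\,\mu\{a:\Delta_i(H_i(a))\ne a\}\le\varepsilon\|\mu\|.$$

**Proof.** Order the support by decreasing mass. Let $\Delta_i(z)$ be the first preimage of $z$ in this order, and define it arbitrarily if there is none. An initial segment $S$ contains exactly $|S|-|H_i(S)|$ wrongly decoded points. Since $\mu$ is a nonnegative combination of counting measures of initial segments, the bound follows. □

Let $\Phi$ be a set of $m\ge1$ constraints on $r$ variables over a finite alphabet $\Sigma$. We assume that each constraint involves at most three variables, and that $r\ge2$ is a power of two. Place the variables at the leaves of a complete binary tree. Let $X_v$ be the set of assignments to the leaves below a node $v$, and let $v',v''$ denote the children of an internal node $v$.

A *hash tree* with $D$ seeds and range $Z$ consists of maps $H_{vi}:X_v\to Z$, for all nodes $v$ and $i=1,\dots,D$, such that at each internal node
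$$H_{vi}(a',a'')=T_{vi}\big(H_{v'i}(a'),H_{v''i}(a'')\big)$$
for some map $T_{vi}:Z^2\to Z$. It is specified by the tables of the $T_{vi}$ and of the leaf maps. It is $(K,\varepsilon)$-lossless if the family at every node is.

**Lemma 8.** *Put $\varepsilon=1/(20mr^3)$ and $\ell=14rm^2D^2$. From $\Phi$ and a $(K,\varepsilon)$-lossless hash tree one can construct, in polynomial time, a system $A$ with $|A|\le\ell|Z|^4|\Sigma|^{12}$. This system is $\ell$-light if $\Phi$ is satisfiable, and $(K,\varepsilon)$-spread otherwise.*

**Proof.** A *key* is a pair consisting of a seed and a constraint. For each key, append to the hash value at $v$ the values of those variables of the constraint that lie below $v$, padded with a fixed symbol. This gives a $(K,\varepsilon)$-lossless hash tree indexed by the $mD$ keys, with range $\bar Z=Z\times\Sigma^3$. From now on $i,j$ denote keys, and $H,T$ refer to this tree. A hash value at the root is *rejecting* for $i$ if its appended values violate the constraint of $i$. Write $H_{vij}=(H_{vi},H_{vj})$.

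The variables of $A$ are $x_0$ and the point masses of the following measures:

- a measure $\pi_v$ on $\Sigma$ for every leaf $v$;
- measures $\pi_{vi}$ on $\bar Z^2$ and $\pi_{vij}$ on $\bar Z^4$ for every internal node $v$ and all keys $i,j$.

In a point $(s',s'',t',t'')$ of $\bar Z^4$, the entries $s',s''$ stand for the hash values of the children under $i$, and $t',t''$ for those under $j$. For internal $v$, let $\theta_{vij}$ be the image of $\pi_{vij}$ under
$$(s',s'',t',t'')\mapsto\big(T_{vi}(s',s''),T_{vj}(t',t'')\big).$$
For a leaf, put $\theta_{vij}=H_{vij}\pi_v$. The equations of $A$ are as follows.

(E1) Each $\pi_v$ and each $\pi_{vi}$ has total mass $x_0$.

(E2) The marginals of $\pi_{vij}$ on $(s',s'')$ and $(t',t'')$ are $\pi_{vi}$ and $\pi_{vj}$.

(E3) Its marginals on $(s',t')$ and $(s'',t'')$ are $\theta_{v'ij}$ and $\theta_{v''ij}$.

(E4) At the root, $\theta_{vij}$ vanishes on the pairs whose first entry is rejecting for $i$.

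These are at most $7r(mD)^2$ identities. Each involves at most two of the measures $\pi$, counting $x_0$ as a measure on one point. A variable occurs at most once in each identity, with coefficient $\pm1$. This gives the bound on $|A|$. A satisfying assignment yields a solution in which every measure is a unit mass at one point, and its load is at most $\ell$.

Now let $x\ge0$ have $x_0=1$, $\|Ax\|\le\varepsilon$ and at most $K$ nonzero coordinates. Each identity then holds up to $\varepsilon$ in norm. We show that $\Phi$ is satisfiable.

*Claim.* Put $e_0=0$ and $e_{h+1}=8e_h+43\varepsilon$. For every node $v$ of height $h$ there is a measure $\mu_v$ on $X_v$, supported on at most $K$ points and of total mass within $\varepsilon$ of 1, such that
$$\mathbb E_{ij}\,\|H_{vij}\mu_v-\theta_{vij}\|\le e_h.\tag{4}$$

For a leaf take $\mu_v=\pi_v$. Let $v$ have height $h+1$, and let $\Delta'_i,\Delta''_i$ be the decoding maps of Lemma 7 for $\mu_{v'},\mu_{v''}$. Call $(s',t')$ *sound* for $(i,j)$ if some $a\in X_{v'}$ satisfies
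$$\Delta'_i(s')=\Delta'_j(t')=a,\qquad H_{v'ij}(a)=(s',t').$$
Define soundness of $(s'',t'')$ in the same way.

If $a$ is decoded correctly under both keys, then $H_{v'ij}(a)$ is sound. The unsound pairs therefore have average mass at most $2\varepsilon(1+\varepsilon)\le4\varepsilon$ under $H_{v'ij}\mu_{v'}$. By (4) and (E3), their average mass under the marginal of $\pi_{vij}$ is at most $e_h+5\varepsilon$. The same holds for $v''$. Let $b_{ij}$ be the $\pi_{vij}$-mass of the quadruples in which at least one of the two pairs is unsound. Then
$$b:=\mathbb E_{ij}\,b_{ij}\le2e_h+10\varepsilon.$$

Let $\nu_i$ be the image of $\pi_{vi}$ under $(s',s'')\mapsto(\Delta'_i(s'),\Delta''_i(s''))$. It is a measure on $X_v$ with the required bounds on support and mass. If both pairs of a quadruple are sound, then decoding $(s',s'')$ under $i$ and decoding $(t',t'')$ under $j$ give the same assignment $a\in X_v$. Moreover, $H_{vij}(a)=(T_{vi}(s',s''),T_{vj}(t',t''))$. Two maps that agree outside a set of mass $b_{ij}$ give images at distance at most $2b_{ij}$. Together with (E2), this yields
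$$\|\nu_i-\nu_j\|\le2b_{ij}+2\varepsilon,\qquad\|H_{vij}\nu_i-\theta_{vij}\|\le2b_{ij}+\varepsilon.$$
Choose $i_0$ with $\mathbb E_i\|\nu_{i_0}-\nu_i\|\le2b+2\varepsilon$, and put $\mu_v=\nu_{i_0}$. The left side of (4) is at most $4b+3\varepsilon\le8e_h+43\varepsilon$. The claim is proved.

At the root, $e_h\le7\varepsilon8^h=7\varepsilon r^3$. By (4) and (E4),
$$\mathbb E_i\,\mu_v\{a:H_{vi}(a)\text{ is rejecting for }i\}\le8\varepsilon r^3=0.4/m.$$
If every assignment violated a constraint, the left side would be at least $(1-\varepsilon)/m$. Hence $\Phi$ is satisfiable. □

## 5. Hardness of approximation

### 5.1. The optimal guarantee in terms of the number of cut points

In Lemma 8 the load depends on the number of seeds, but not on $K$ or on the range. We now construct hash trees whose number of seeds is independent of $K$.

**Lemma 9.** *Let $r$ be a power of two, let $D\ge r^2/\varepsilon$, and let $K\ge1$. From $r,D,K$ one can compute a finite field $\mathbb F_0$ and polynomials $T_{vi}\in\mathbb F_0[X,Y]$ with the following property. For every finite extension $\mathbb F$ of $\mathbb F_0$, these polynomials and the identity maps at the leaves define a $(K,\varepsilon)$-lossless hash tree with $D$ seeds and $\Sigma=Z=\mathbb F$.*

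**Proof.** We work over the algebraic closure $\bar{\mathbb F}$ of $\mathbb F_2$, since losslessness is inherited by subfields containing the coefficients. Proceeding upward, we make the family at a node with $q$ leaves $(K,(q-1)r/D)$-lossless. This is trivial for $q=1$.

Let the families at the children of $v$ be $(K,\varepsilon')$-lossless, with $\varepsilon'=(q/2-1)r/D$. Define polynomial maps $G_i:\bar{\mathbb F}^q\to\bar{\mathbb F}^2$ by
$$G_i(a',a'')=\big(H_{v'i}(a'),H_{v''i}(a'')\big).$$
Given $S\subseteq\bar{\mathbb F}^q$ with $|S|\le K$, apply Lemma 7 to the two marginals of its counting measure. The map $G_i$ is injective on the points both of whose halves are decoded correctly. Hence $\mathbb E_i|G_i(S)|\ge(1-2\varepsilon')|S|$. As $2\varepsilon'+r/D=(q-1)r/D$, it suffices to find $T=(T_1,\dots,T_D)$ such that
$$\sum_{i=1}^D\big(|G_i(S)|-|T_i(G_i(S))|\big)\le r|S|\qquad\text{whenever }|S|\le K.\tag{5}$$

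Let $\mathcal T$ be the vector space of $D$-tuples of bivariate polynomials of total degree less than $K$. Fix $s\le K$. For each $i$, fix a partition $P_i$ of $\{1,\dots,s\}$ and a coarsening $Q_i$ of it, such that
$$\sum_i(|P_i|-|Q_i|)>rs.$$
Let $\mathcal V\subseteq\mathcal T\times(\bar{\mathbb F}^q)^s$ consist of the tuples $(T,a^1,\dots,a^s)$ such that, for every $i$, the points $G_i(a^1),\dots,G_i(a^s)$ have equality pattern exactly $P_i$, and their images under $T_i$ agree within each block of $Q_i$. This is a constructible set.

A polynomial of degree less than $K$ can take arbitrary values at any $K$ distinct points of the plane. Each nonempty fiber of $\mathcal V$ over $(a^1,\dots,a^s)$ is therefore a subspace of $\mathcal T$ of codimension $\sum_i(|P_i|-|Q_i|)$. Consequently
$$\dim\mathcal V<qs+\dim\mathcal T-rs\le\dim\mathcal T.$$
There are finitely many choices of $s$ and the partitions, so the projections of the sets $\mathcal V$ do not cover $\mathcal T$. Every $T$ violating (5) lies in one of these projections. Hence a suitable $T$ exists.

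For given $T$, condition (5) is a first-order sentence about $\bar{\mathbb F}$ with constants from a finite field. It can be decided by quantifier elimination, so $T$ can be found by enumerating $\mathcal T$. Finally, let $\mathbb F_0$ be generated by all the coefficients chosen. □

We can now prove the main theorem.

**Theorem 10.** *Fix $d\ge3$, and let $g:\mathbb N\to\mathbb N$ be computable, with $g(k)\ge k$ and $g(k)=o(W_d(k)/k^d)$. Given a separable data set in $\mathbb R^d$ and the parameter $k$, it is W[1]-hard to distinguish $\mathrm{opt}\le k$ from $\mathrm{opt}>g(k)$.*

**Proof.** Let a graph with $n_0$ vertices and an integer $\kappa\ge2$ be given. Let $r$ be the least power of two with $r\ge\kappa$, and put
$$m=\binom\kappa2,\quad\varepsilon=\frac1{20mr^3},\quad D=\frac{r^2}\varepsilon,\quad\ell=14rm^2D^2,\quad C=18\ell+15.$$

We first choose the amplifier. There are infinitely many $s$ with
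$$R_d(s+C)\le2\lambda_d^CR_d(s).$$
Otherwise, for some $s_0$ and all $t$, we would have $R_d(s_0+tC)\ge(2\lambda_d^C)^t$, contrary to Theorem 4. By Lemma 3, $g(k)=o(R_d(k))$, so $g(s+C)/R_d(s)$ tends to zero along these $s$. Hence, for some $s$, there is an amplifier of size at most $s$ and gain at least $50d\,g(s+C)/\varepsilon$. Find such an $s$ and such an amplifier by enumeration. Put $k=s+C$ and $K=g(k)$.

Next apply Lemma 9 to $r,D,K$. All the computation so far depends only on $\kappa$. Let $\mathbb F$ be the smallest extension of $\mathbb F_0$ with at least $n_0$ elements, so that $|\mathbb F|\le n_0|\mathbb F_0|$. Identify the vertices with distinct elements of $\mathbb F$. Let $\Phi$ require, for each pair among the first $\kappa$ variables, that their values be adjacent vertices. Then $\Phi$ is satisfiable exactly when the graph has a clique of size $\kappa$.

Apply Lemmas 8 and 6. This takes time $f(\kappa)n_0^{O(1)}$ for a computable function $f$. If there is a clique of size $\kappa$, then $\mathrm{opt}\le s+C=k$. If not, then $\mathrm{opt}>K=g(k)$. Should the data set be nonseparable, replace it by $K+2$ points of alternating classes on a line parallel to an axis. □

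**Corollary 11.** *Fix $d\ge3$. For every $\lambda>\lambda_d$, a feasible set of $O(\lambda^{\mathrm{opt}})$ cut points can be found in polynomial time. Unless FPT = W[1], this is impossible for $1<\lambda<\lambda_d$, even in time $f(\mathrm{opt})n^{O(1)}$ with $f$ computable.*

**Proof.** The first statement follows from Theorems 4 and 5. For the second, suppose that an algorithm returns at most $C\lambda^{\mathrm{opt}}$ cut points. We may take $C,\lambda$ rational and $f$ nondecreasing. By Theorem 4, the function $g(k)=k+\lceil C\lambda^k\rceil$ is admissible in Theorem 10. Run the algorithm for the time allowed when $\mathrm{opt}=k$, and accept if it returns a feasible set of at most $g(k)$ cut points. This distinguishes the two cases. □

### 5.2. The ratio in terms of the number of observations

Cutting every gap gives a feasible set of fewer than $dn$ cut points. To show that little more can be achieved, we need hash trees that can be built in polynomial time. We use the following theorem of Guruswami, Umans and Vadhan.

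**Lemma 12** ([15, Theorem 3.3]). *Let $E\in\mathbb F_q[Y]$ be irreducible of degree $b$, and let $h,t$ be positive integers. For $y\in\mathbb F_q$ and a polynomial $\varphi$ of degree less than $b$, put*
$$\Gamma_y(\varphi)=\big((\varphi^{h^i}\bmod E)(y)\big)_{i=0}^{t-1}\in\mathbb F_q^t.$$
*Every set $S$ of at most $h^t$ such polynomials satisfies*
$$\sum_y|\Gamma_y(S)|\ge\big(q-(b-1)(h-1)t\big)|S|.\qquad\square$$

We take $h=\omega^t$ and $q=\omega^{t+1}$, where $\omega$ is a power of two. The maps $\Gamma_y$ are then additive, and form a $(K,bt/\omega)$-lossless family with $K=\omega^{t^2}$. The polynomial $E$ can be found in deterministic polynomial time [25].

**Theorem 13.** *For every fixed $d\ge3$ and $\xi>0$, it is NP-hard to approximate MIN-$d$CP($\mathcal C_{\rm TH}$) within a factor $n^{1-\xi}$.*

**Proof.** Let $\Phi$ be an instance of 3SAT with $m$ clauses and $r$ variables, where $r\ge2$ is a power of two. Let $t$ and $L$ be constants to be chosen later. Let $\omega$ be the least power of two exceeding both $20tm^2r^4$ and a sufficiently large constant. Put $\varepsilon=1/(20mr^3)$.

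Identify $a\in X_v$ with the polynomial $\sum_l a_lY^{l-1}$, where $l$ runs over the leaves below $v$. Lemma 12, with $b=r$, gives a $(K,\varepsilon)$-lossless hash tree $H_{vy}=\Gamma_y$ with $q$ seeds, in which every $T_{vy}$ is addition. Lemma 8 gives a system $A$ with $\ell\le\omega^{2t+3}$ and $|A|\le\omega^C$, for an integer $C$ depending only on $t$.

To enlarge the gap relative to the size of the system, we apply Lemma 12 again, with $b=C$. Identify the columns $c$ of $A$ with distinct polynomials of degree less than $C$, and put
$$\mathcal N(c)=\{(y,\Gamma_y(c)):y\in\mathbb F_q\}\subseteq P:=\mathbb F_q^{t+1}.$$
Each of these sets has $q$ elements. Since we may assume $\omega\ge2Ct$, the union of any $K$ of them has at least $K$ elements.

The new system $A^*$ has a copy $x^w$ of the variables of $A$ for every word $w$ over $P$ of length at most $L$. Its equations are
$$Ax^w=0\quad(|w|\le L),\qquad x_0^{wp}=\sum_{c:\,p\in\mathcal N(c)}x^w_c\quad(|w|<L,\ p\in P).\tag{6}$$
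Its distinguished variable is $x_0^\emptyset$, and
$$|A^*|=O(|P|^Lq|A|)=O\big(\omega^{L(t+1)^2+C+t+1}\big).$$

Suppose that $\Phi$ is satisfiable. Starting at the empty word, take each $x^w$ to be the multiple of a fixed light solution prescribed by (6). A nonzero copy has at most $\ell q$ nonzero children, and contributes at most $\ell+\ell q+1$ to the load. Thus $A^*$ is $O((\ell q)^{L+1})$-light, and $\ell q\le\omega^{3t+4}$.

Suppose that $\Phi$ is unsatisfiable. Put $\tau=\varepsilon/(4|A|)$ and $\delta=\varepsilon\tau^L/2$. We claim that $A^*$ is $(K^L,\delta)$-spread. Take a nonnegative vector with $x_0^\emptyset=1$ that satisfies (6) with total error at most $\delta$. Call $w$ *live* if $x_0^w\ge\tau^{|w|}$.

Let $w$ be live, with $|w|<L$. Then $\|Ax^w\|\le\varepsilon x_0^w/2$. Setting to zero the coordinates of $x^w$ below $2\tau x_0^w$ preserves $x_0^w$, and changes $Ax^w$ by at most $2\tau|A|x_0^w=\varepsilon x_0^w/2$. Since $A$ is $(K,\varepsilon)$-spread, more than $K$ coordinates of $x^w$ are at least $2\tau^{|w|+1}$. By (6), at least $K$ children $wp$ satisfy
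$$x_0^{wp}\ge2\tau^{|w|+1}-\delta\ge\tau^{|w|+1}.$$
There are thus at least $K^L$ live words of length $L$, in addition to the empty word. This proves the claim.

By Lemma 2, a chain of $O(\log\omega)$ copies of Table 1 has gain at least $50dK^L/\delta$. Apply Lemma 6 to this chain and $A^*$. In polynomial time we obtain a data set with $n=O(\omega^{L(t+1)^2+C+t+1})$ such that
$$\mathrm{opt}=O\big(\omega^{(3t+4)(L+1)}\big)\ \text{ if $\Phi$ is satisfiable},\qquad\mathrm{opt}>\omega^{Lt^2}\ \text{ otherwise}.$$
A nonseparable output is recognized by linear programming, and shows that $\Phi$ is unsatisfiable. As $L\to\infty$,
$$\frac{Lt^2-(3t+4)(L+1)}{L(t+1)^2+C+t+1}\longrightarrow\frac{t^2-3t-4}{(t+1)^2}.$$
Choosing first $t$ and then $L$ large makes the ratio of the two bounds on $\mathrm{opt}$ exceed $n^{1-\xi}$. □

## 6. Two-dimensional data sets

We finally show that three attributes are needed for Theorems 10 and 13. For $d=2$ the problem reduces to a known one.

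**SUBSET-DFVS**
*Input:* A directed graph with a set of terminal nodes.
*Output:* A smallest set of nodes meeting every directed cycle through a terminal.

For optimum $k$, this problem can be solved in time $2^{O(k^3)}$ times a polynomial [7], and approximated within $O(\log k\log\log k)$ in polynomial time [11]. The latter factor is read as a constant for small $k$.

Given a planar data set, form a directed graph whose nodes are the values of the two attributes, the gaps, and the observations. Join each gap in both directions to its two ends. Add the path $u_2\to u\to u_1$ for each $u\in S^+$, and the path $u_1\to u\to u_2$ for each $u\in S^-$.

**Lemma 14.** *There is a separating score with all its jumps in a set $J$ of gaps if and only if $J$ meets every directed cycle through an observation.*

**Proof.** Put $\phi=f_1$ on $V_1$ and $\phi=-f_2$ on $V_2$. The conditions on the score say that $\phi$ increases strictly along the path of each observation, and takes equal values at the ends of each gap outside $J$. This excludes a cycle through an observation that avoids $J$. If there is no such cycle, delete $J$ and let $\phi$ number the strong components in topological order. □

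**Theorem 15.** *For $d=2$ and $k=\mathrm{opt}$, an optimal set of cut points can be found in time $2^{O(k^3)}n^{O(1)}$, and a feasible set of $O(k\log k\log\log k)$ cut points in polynomial time. A constant-factor approximation in polynomial time would give one for minimum feedback arc set.*

**Proof.** Replace each value node and each observation node by $2n$ copies with the same neighbors, and let the copies of the observations be the terminals. A set of gaps is a solution of this SUBSET-DFVS instance exactly when it satisfies the condition of Lemma 14. A solution with fewer than $2n$ nodes leaves a copy of every replaced node, so its gaps alone form a solution. A larger solution can be replaced by the set of all gaps, of which there are fewer than $2n$. The algorithms of [7,11] now give the first two statements.

For the last statement, let $(V,E)$ be a loopless directed graph whose smallest feedback arc set has size $\psi$. Use $V$ as the set of values of the second attribute. For each arc $(a,b)$, introduce a block of $2M$ consecutive values of the first attribute. Make $(t,a)$ positive for the values $t$ in odd positions of the block, and $(t,b)$ negative for those in even positions.

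If a separating score has $\phi(a)\ge\phi(b)$, then it has $2M-1$ jumps in this block. The arcs with this property form a feedback arc set. Conversely, let $\phi$ number $V$ in an order with $\psi$ backward arcs. We can take $f_1$ constant on the block of each forward arc. Hence
$$(2M-1)\psi\le\mathrm{opt}\le(2M-1)\psi+|V|+|E|.$$
The case $\psi=0$ is easily recognized. Otherwise, taking $M=|V|+|E|$ loses at most a factor 2. □

Minimum feedback arc set is hard to approximate within every constant factor under the Unique Games Conjecture [13]. The recent preprint [24] gives unconditional NP-hardness for the equivalent vertex version.
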